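# Weakly infeasible SDPs may need all but a bounded number of rational directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lourenço, Muramatsu and Tsuchiya proved that a weakly infeasible semidefinite problem of order $n$ can approach the positive semidefinite cone using at most $n-1$ directions. We ask what remains of this bound when the data, the base point and the directions must lie in a subfield of the reals. Over a real closed field, the worst case is exactly $n-1$. Over every other subfield, including the rationals, it is $n(n+1)/2-O(1)$, where the constant depends on the field. In particular, in every order $n\ge2$ there is a weakly infeasible problem, given by a bounded number of rational equations, whose proper rational affine subspaces are all strongly infeasible. For even $n\ge4$ we also give an explicit rational problem that needs at least $\binom{n-h}{2}-1$ directions over every real number field of degree at most $2^h$, for $0\le h\le n-2$. In both constructions, one real direction suffices.

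## 1. Introduction

Let $\mathbb S_n$ be the space of real symmetric matrices of order $n$, and let $K_n$ be its positive semidefinite cone. Our subject is the semidefinite feasibility problem
$$\text{find } X\in (L+c)\cap K_n,$$
written $(K_n,L,c)$, where $L$ is a linear subspace of $\mathbb S_n$ and $c\in\mathbb S_n$. An infeasible problem is of one of two kinds:

- *strongly infeasible*, if $L+c$ is at positive distance from $K_n$;
- *weakly infeasible*, if this distance is zero.

We apply the same words to the affine space $L+c$.

Lourenço, Muramatsu and Tsuchiya [7, Section 3.4] showed that every weakly infeasible affine space contains one of dimension at most $n-1$. They contrasted this with the bound $n(n+1)/2-1$ given by counting dimensions. Their aim was to explain how to generate points of $L+c$ that approach the cone, and their construction works with exact real numbers. Since data and computed points are usually rational, we study the following question:

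*If a weakly infeasible problem has rational data, how many directions does a sequence of rational matrices in $L+c$ need in order to approach $K_n$?*

Let $\mathbb F$ be a subfield of $\mathbb R$. An *$\mathbb F$-space* is a nonempty affine space defined by linear equations with coefficients in $\mathbb F$. For a weakly infeasible $\mathbb F$-space $L+c$, let $\delta_{\mathbb F}(L,c)$ be the least dimension of a weakly infeasible $\mathbb F$-space contained in it. Equivalently, it is the least affine dimension of a sequence in $L+c$ that has entries in $\mathbb F$ and approaches $K_n$. Let $\delta_{\mathbb F}(n)$ be its maximum over problems of order $n\geq2$. Thus [7] gives $\delta_{\mathbb R}(n)\le n-1$.

Our main result, Theorem 9, together with Proposition 2, shows that
$$
\delta_{\mathbb F}(n)=
\begin{cases}
n-1 & \text{if $\mathbb F$ is real closed},\\[2pt]
n(n+1)/2-O_{\mathbb F}(1) & \text{otherwise}.
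\end{cases}
$$
So the bound of [7], required for all $n$, characterizes the real closed subfields. Over $\mathbb Q$, the dimension count is correct up to an additive constant. This happens even for problems that contain a weakly infeasible real line.

The constant in our proof is very large. We therefore also give an elementary family, for even $n\ge4$, with $n+1$ equations and integer coefficients of absolute value at most 2 (Theorem 4). It needs $\binom n2-1$ rational directions, which exceeds $n-1$ already for $n=4$. Over a real number field, it can recover the bound $n-1$ only if the field has degree at least $2^{n-O(\sqrt n)}$.

We now review related work. Liu and Pataki [6] extended the bound of [7] to closed convex cones. They also proved that an infeasible semidefinite system of equations has at most $n$ real linear combinations that are already infeasible over $K_n$. Corollary 10 shows that this bound fails in the same way over fields that are not real closed. Second order cone problems were treated in [8], and Pataki and Touzov [11] gave an echelon form for weakly infeasible SDPs. All of these results allow arbitrary real coefficients.

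The closest work on rationality is that of Scheiderer [13], who found rational polynomials that are sums of squares over $\mathbb R$ but not over $\mathbb Q$, and of Naldi and Sinn [9]. The latter derived from his example a strongly infeasible problem with no rational separating certificate. Laplagne [4] gave further sum of squares examples over $\mathbb Q(\sqrt[3]2)$. Solutions of SDPs are also known to have large algebraic degree [10, 2].

These results concern the existence of rational solutions and the degree of irrational ones. Here we need a semidefinite system with a unique solution ray, generated by a matrix whose entries satisfy only a *bounded* number of independent linear relations over $\mathbb F$. We know of no earlier construction of this kind, and of no earlier lower bound on $\delta_{\mathbb Q}(n)$ exceeding $n-1$.

Section 2 gives a criterion for lower bounds, treats real closed fields and presents the elementary family. Section 3 proves the main result. Section 4 applies it to infeasibility certificates, and Section 5 concludes.

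## 2. Directions defined over a subfield

### 2.1 A criterion

For $a\in\mathbb S_n$, let $H_{\mathbb F}(a)$ be the smallest linear $\mathbb F$-space containing $a$. Its equations are the $\mathbb F$-linear relations among the entries of $a$, so
$$\dim H_{\mathbb F}(a)=\dim_{\mathbb F}\operatorname{span}_{\mathbb F}\{a_{ij}\}.\tag{1}$$

**Proposition 1.** *Suppose that $(K_n,L,c)$ is infeasible, that $K_n\cap L=\mathbb R_+a$ with $a\ne0$, and that $v^Tcv=0$ for all $v\in\ker a$. Then:*

1. *The line $\mathbb Ra+c$ is weakly infeasible.*
2. *Every weakly infeasible $\mathbb F$-space $L'+c'\subseteq L+c$ satisfies $H_{\mathbb F}(a)\subseteq L'$.*
3. *If $L$ is an $\mathbb F$-space and $c$ has entries in $\mathbb F$, then $H_{\mathbb F}(a)+c$ is a weakly infeasible $\mathbb F$-space, and every $\mathbb F$-space properly contained in it is strongly infeasible.*

*Proof.* For $\epsilon>0$, the form $c+\epsilon I$ is positive definite on $\ker a$. A Schur complement shows that $c+\epsilon I+ta\succ0$ for large $t$. This gives item 1.

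A sequence in $L'+c'$ approaching $K_n$ has no bounded subsequence, because the problem is infeasible. After normalization, it accumulates at a nonzero element of $K_n\cap L'$. Hence $a\in L'$. Since $L'$ is an $\mathbb F$-space, item 2 follows.

Item 3 follows from the first two items and the inclusions $\mathbb Ra\subseteq H_{\mathbb F}(a)\subseteq L$. ∎

### 2.2 Real closed fields

The next proposition is a routine consequence of [7]. Its lower bound uses a familiar staircase of squarings; compare [14] and [9, Section 4].

**Proposition 2.** *If $\mathbb F$ is real closed, then $\delta_{\mathbb F}(n)=n-1$ for all $n\ge2$.*

*Proof.* Let $L+c$ be a weakly infeasible $\mathbb F$-space. By [7], there are $c'\in L+c$ and $a_1,\dots,a_{n-1}\in L$ such that $c'+\operatorname{span}\{a_i\}$ is at distance zero from $K_n$. This is a first-order condition with parameters in $\mathbb F$. By the Tarski–Seidenberg principle [1], it is also satisfied by matrices with entries in $\mathbb F$.

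For the lower bound, put $t_n=1$ and consider the symmetric matrices with $X_{ii}=t_i$ and $X_{in}=t_{i+1}$ for $1\le i<n$, the remaining entries being zero. They form an infeasible $\mathbb Q$-space of dimension $n-1$. Choosing $t_i\ge nt_{i+1}^2/\epsilon$ successively gives $X+\epsilon I\succ0$, so this space is weakly infeasible.

Conversely, $X+\epsilon I\succeq0$ implies $t_i+\epsilon\ge t_{i+1}^2/\epsilon$. Along any sequence approaching $K_n$, downward induction gives $t_i/t_{i+1}\to\infty$ for each $i<n$. Such a sequence satisfies no nontrivial affine relation in $t_1,\dots,t_{n-1}$. ∎

### 2.3 An explicit rational family

**Example 3.** Consider the five-dimensional affine space
$$
\left\{\begin{pmatrix}
r&2t&s&1\\ 2t&2s&r&u\\ s&r&t&w\\ 1&u&w&0
\end{pmatrix}\;\middle|\; r,s,t,u,w\in\mathbb R\right\}.
$$
It contains a weakly infeasible line with direction $vv^T$, where $v=(1,2^{1/3},2^{-1/3},0)^T$. Nevertheless, every rational sequence in it that approaches $K_4$ affinely spans all five dimensions. This is the case $n=4$ of the next theorem.

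The equations below encode a cycle of midpoint relations, in the spirit of Reznick's mediated sets [12].

**Theorem 4.** *Let $n\ge4$ be even, put $m=n-1$, and index matrices by $0,\dots,m$. The equations*
$$
\begin{gathered}
X_{kk}=X_{k+1,k+2}\quad(0\le k\le m-3),\\
X_{m-2,m-2}=2X_{m-1,0},\qquad 2X_{m-1,m-1}=X_{01},\\
X_{mm}=0,\qquad X_{0m}=1
\end{gathered}\tag{2}
$$
*define a weakly infeasible space $L+c$ of dimension $\binom n2-1$ that contains a weakly infeasible line. If $h\in\{0,\dots,n-2\}$ and $\mathbb F\subset\mathbb R$ has degree at most $2^h$ over $\mathbb Q$, then*
$$\delta_{\mathbb F}(L,c)\ge\binom{n-h}2-1.$$

*Proof.* The $n+1$ equations are independent, and the last two exclude $X\succeq0$. Put
$$b_k=\frac{1-(-2)^k}3,\qquad \theta=2^{1/b_m},\qquad v=(\theta^{b_0},\dots,\theta^{b_{m-1}},0)^T.$$
The $b_k$ are integers, and $b_m=(2^m+1)/3$. We have $2b_k=b_{k+1}+b_{k+2}$, $\theta^{b_m}=2v_0$ and $\theta^{b_{m+1}}=v_1/4$. Hence $a=vv^T$ belongs to $L$. Writing $e_k$ for the unit vectors, we may take $c=ve_m^T+e_mv^T$.

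With indices modulo $m$, the first $m$ equations read
$$X_{kk}/v_k^2=X_{k+1,k+2}/(v_{k+1}v_{k+2}).$$
With the same convention, let $d_k=e_k/v_k-e_{k+1}/v_{k+1}$. Adding the equations gives
$$\sum_{k=0}^{m-1}d_k^TXd_k=0\qquad\text{on $L$ and on $L+c$}.\tag{3}$$
Thus every $X\in K_n\cap L$ annihilates $e_m$ and all the $d_k$, so $K_n\cap L=\mathbb R_+a$. The form $c$ vanishes on $v^\perp$, and Proposition 1 applies.

Let $L'+c'\subseteq L+c$ be a weakly infeasible $\mathbb F$-space. If $X\in L'+c'$ and $X+\epsilon I\succeq0$, then (3) and the Cauchy–Schwarz inequality give $d_k^TXe_m=O(\epsilon)$. Since $X_{0m}=1$, the last column of $X$ tends to $v$ as $\epsilon\to0$.

The last columns of the matrices in $L'+c'$ therefore form an $\mathbb F$-space containing $v$. Also, $L'$ contains $H_{\mathbb F}(a)$, whose matrices have last column zero. Hence
$$\dim L'\ge\dim_{\mathbb F}\operatorname{span}_{\mathbb F}\{v_iv_j\}+\dim_{\mathbb F}\operatorname{span}_{\mathbb F}\{v_i\}-1.\tag{4}$$

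Put $k=m-h$. By Eisenstein's criterion, $\theta$ has degree $b_m$ over $\mathbb Q$. So it has degree greater than $2^k/3$ over $\mathbb F$. The subset sums of $1,-2,\dots,(-2)^{k-1}$ are distinct and differ from one another by less than $2^k$. Thus the integers $b_i+b_j$ with $i<j<k$ are distinct and differ by less than $2^k/3$. The same holds for the $b_i$ with $i<k$.

Each of the two corresponding families of powers of $\theta$ is therefore linearly independent over $\mathbb F$. By (4), $\dim L'\ge\binom k2+k-1=\binom{n-h}2-1$. ∎

## 3. A construction with a bounded number of equations

Throughout this section, $\mathbb F\subset\mathbb R$ is not real closed. We look for a matrix $a$ as in Proposition 1 with almost all entries linearly independent over $\mathbb F$.

Its large diagonal block will be $xx^T$, where $x$ is a linear recurrence sequence of fixed order. Summing along diagonals lets a bounded number of equations enforce the whole recurrence. The coefficients of the recurrence have high algebraic degree, and we determine them with the help of a bounded number of $2\times2$ blocks. Finally, we fill in the entries between the large block and the small ones so that few new relations arise.

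### 3.1 Preliminaries

We fix $r=11$. We use three standard facts from [3, Chapters VI and XI]:

- If $\mathbb F(\sqrt{-1})$ is algebraically closed, then $\mathbb F$ is real closed.
- In characteristic zero, a cyclic extension of prime degree $p$ of a field containing the $p$-th roots of unity is generated by a $p$-th root.
- If a field $E\subseteq\mathbb C$ contains $\sqrt{-1}$, $p$ is prime, and $\zeta\in E$ is not a $p$-th power in $E$, then $t^{p^j}-\zeta$ is irreducible over $E$ for every $j$ (Theorem VI.9.1).

**Proposition 5.** *There are a prime $p$ and an integer $D$, depending only on $\mathbb F$, with the following property. For every power $q\ge p$ of $p$, there are $P\in\mathbb Z[t]$ of degree $q$ and real numbers $\alpha_0,\dots,\alpha_r$, algebraic over $\mathbb F$, such that:*

1. *$\alpha_{k+1}=P(\alpha_k)$ and $P'(\alpha_k)\ne0$ for $k<r$.*
2. *The $\alpha_k$ are distinct, and $\alpha_k\alpha_l\ne1$ for all $k,l$.*
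3. *Over $\mathbb F$, the degree of $\alpha_r$ is at most $D$ and the degree of $\alpha_0$ is at least $q^5$.*

*Proof.* The field $\mathbb F(\sqrt{-1})$ has a nontrivial finite Galois extension in $\mathbb C$. Taking the fixed field of a subgroup of prime order $p$, we find a finite extension $E$ of $\mathbb F(\sqrt{-1})$ that has a cyclic extension of degree $p$. This persists after adjoining the $p$-th roots of unity, since they generate an extension of degree less than $p$. We may therefore assume that some $\zeta\in E$ is not a $p$-th power in $E$.

Multiplying by a suitable $p$-th power from $\mathbb Q(\sqrt{-1})$, we arrange that $\zeta=\rho e^{i\phi}$ with $\rho>0$ and $0<\phi<\pi$. Both $\zeta$ and $\bar\zeta$ are algebraic over $\mathbb F$, hence so are $\rho$ and $\cos\phi$. Let $D$ bound their degrees.

The number $\rho^{1/q^r}e^{i\phi/q^r}$ has degree at least $q^r$ over $\mathbb F$. It has degree at most two over $\mathbb F(\rho^{1/q^r},\cos(\phi/q^r))$. So one of these two generators has degree at least $\sqrt{q^{11}/2}\ge q^5$ over $\mathbb F$.

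In the first case $\rho\ne1$, and we take $P=t^q$ and $\alpha_k=\rho^{q^{k-r}}$. In the second case we take $\alpha_k=\cos(\phi q^{k-r})$ and the Chebyshev polynomial defined by $P(\cos\psi)=\cos q\psi$. All the angles lie in $(0,\pi)$, and $P'(\cos\psi)=q\sin(q\psi)/\sin\psi$. The three items follow in both cases. ∎

We work with polynomials in the 23 variables
$$\xi=(y_0,\dots,y_r,z_0,\dots,z_{r-1}).$$
Let $\mathcal P_k$ be the space of real polynomials in $\xi$ of degree at most $k$. The coordinates of a linear functional on $\mathcal P_k$ are its values on monomials. Put
$$d=6r^2+2r+2D,\qquad s=\binom{24}2,\qquad m=s\dim\mathcal P_{d-2}.$$
Here $s$ is the dimension of the space of quadratic forms in $\xi$. These constants depend only on $\mathbb F$.

Given $n$, put $N=n-2m-1$ and $M=N-r$, and let $q$ be the largest power of $p$ not exceeding $N$. Since $q>N/p$, for all sufficiently large $n$ we have
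$$M\ge1,\qquad q>m+1,\qquad q^2>2N+m.\tag{5}$$
Fix such an $n$, take $P$ and the $\alpha_k$ from Proposition 5, and set
$$\xi^*=(\alpha_0,\dots,\alpha_r,\alpha_0^M,\dots,\alpha_{r-1}^M).$$
A function has a *nondegenerate zero* at $\xi^*$ if its value and gradient vanish there and its Hessian there is positive definite. For $\kappa=(\kappa_0,\dots,\kappa_{r-1})$, define $x\in\mathbb R^N$ by
$$x_j=\sum_{l=0}^{r-1}\kappa_l\alpha_l^j\qquad(0\le j<N).\tag{6}$$

### 3.2 The large block

**Proposition 6.** *Let $\kappa\in\mathbb Q^r$ have no zero entry. There exist*

- *a subspace $V\subseteq\mathbb S_N\times\mathcal P_d^*$ defined by linear equations over $\mathbb F$,*
- *a polynomial $\Theta\in\mathcal P_{d-1}$ with rational coefficients and $\Theta(\xi^*)>0$,*
- *a polynomial $f\in\mathcal P_d$ with a nondegenerate zero at $\xi^*$,*

*such that the following hold, where $\lambda^*(g)=g(\xi^*)/\Theta(\xi^*)$:*

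1. *$(xx^T,\lambda^*)\in V$.*
2. *If $(X,\lambda)\in V$ and $X\succeq0$, then $\lambda(f)\le0$.*
3. *If $(X,\tau\lambda^*)\in V$ and $X\succeq0$, then $X=\tau xx^T$.*

*Proof.* Identify $\mathbb R^N$ with the polynomials in $t$ of degree less than $N$. Write $X(g,h)=g^TXh$ and $x(g)=x^Tg=\sum_l\kappa_lg(\alpha_l)$. The indices $k,l$ range over $0,\dots,r-1$.

*Step 1: the recurrence.* Let $\chi(t)=\prod_l(t-\alpha_l)=\sum_{i=0}^r\chi_it^i$. For $0\le i,j\le r$, put $S_{ij}(X)=\sum_{\nu=0}^{M-1}X_{i+\nu,j+\nu}$, and define
$$\mathcal E(X)=\sum_{i,j}\chi_i\chi_jS_{ij}(X)=\sum_{\nu=0}^{M-1}X(t^\nu\chi,t^\nu\chi).$$
The largest eigenvalue of a positive semidefinite matrix is at most its trace. So, for $X\succeq0$ and $\deg w<M$,
$$X(w\chi,w\chi)\le\|w\|^2\,\mathcal E(X).\tag{7}$$
Summing geometric series shows that $S_{ij}(xx^T)=\widehat S_{ij}(\xi^*)$, where
$$\widehat S_{ij}=\sum_{k,l}\kappa_k\kappa_l\,y_k^iy_l^j\,\frac{1-z_kz_l}{1-y_ky_l}.$$
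The function
$$\widehat{\mathcal E}=\sum_{i,j}\chi_i\chi_j\widehat S_{ij}=\sum_{k,l}\kappa_k\kappa_l\,\chi(y_k)\chi(y_l)\,\frac{1-z_kz_l}{1-y_ky_l}$$
vanishes at $\xi^*$ together with its gradient.

Let $G$ be the minimal polynomial of $\alpha_r$ over $\mathbb F$, and put
$$R_k=\kappa_k\bigl(y_{k+1}-P(y_k)\bigr),\qquad R_{r+k}=\kappa_k(z_k-y_k^M),\qquad R_{2r}=G(y_r).$$
These $2r+1$ polynomials vanish at $\xi^*$. Their gradients there form a basis, because $G'(\alpha_r)\ne0$ and $P'(\alpha_k)\ne0$. We can therefore fix $\mu>0$ such that
$$\mu\sum_{i=0}^{2r}R_i^2-\widehat{\mathcal E}\quad\text{has a nondegenerate zero at }\xi^*.\tag{8}$$

*Step 2: reducing the degree.* The degrees of $R_0,\dots,R_{2r-1}$ grow with $n$. We replace them by rational functions of bounded degree with nearly the same gradients.

Take rational numbers $\beta_k$ close to $\alpha_k$ and different from every $\alpha_l$. Consider the following list of $3r$ *test polynomials*, each paired with a rational function of $\xi$:
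$$
\begin{aligned}
&t^k, &&\widehat{t^k}=\sum_l\kappa_ly_l^k,\\
&g_k=\frac{P(t)-P(\beta_k)}{t-\beta_k},\qquad &&\widehat g_k=\sum_l\kappa_l\frac{y_{l+1}-P(\beta_k)}{y_l-\beta_k},\\
&h_k=\frac{t^M-\beta_k^M}{t-\beta_k}, &&\widehat h_k=\sum_l\kappa_l\frac{z_l-\beta_k^M}{y_l-\beta_k}.
\end{aligned}
$$
Each test polynomial $g$ has rational coefficients and degree less than $N$, and satisfies $\widehat g(\xi^*)=x(g)$.

Let $\bar g_k$ and $\bar h_k$ be the remainders of $g_k$ and $h_k$ modulo $\chi$, written as real combinations of $1,\dots,t^{r-1}$. Put
$$u_k=(\alpha_k-\beta_k)(g_k-\bar g_k),\qquad u_{r+k}=(\alpha_k-\beta_k)(h_k-\bar h_k).$$
These formulas express each $u_i$ as a specific real combination of test polynomials. Let $\widehat u_i$ be the same combination of the paired functions. Since $\chi$ divides $u_i$, we have $\widehat u_i(\xi^*)=x(u_i)=0$.

Now let $\beta_k\to\alpha_k$ for all $k$, with $n$ fixed. The coefficients of $g_k$, $h_k$ and their remainders stay bounded, so $u_i/\chi\to0$. In the gradient of $\widehat g_k$ at $\xi^*$, the terms with $l\ne k$ also stay bounded. Hence
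$$\nabla\widehat u_k(\xi^*)=\kappa_k\left(\nabla y_{k+1}-\frac{P(\alpha_k)-P(\beta_k)}{\alpha_k-\beta_k}\nabla y_k\right)+o(1)\longrightarrow\nabla R_k(\xi^*).$$
In the same way, $\nabla\widehat u_{r+k}(\xi^*)\to\nabla R_{r+k}(\xi^*)$.

The Hessian of $\widehat u_i^{\,2}$ at $\xi^*$ is $2\nabla\widehat u_i\nabla\widehat u_i^T$. By (7) and (8), we can thus fix the $\beta_k$ so that
$$\mu\sum_{i<2r}X(u_i,u_i)\le\tfrac12\mathcal E(X)\qquad\text{for all }X\succeq0,\tag{9}$$
and so that
$$f_0=\mu\sum_{i<2r}\widehat u_i^{\,2}+\mu G(y_r)^2-\widehat{\mathcal E}$$
has a nondegenerate zero at $\xi^*$.

*Step 3: the equations.* Put
$$\Theta=\prod_{k,l}(1-y_ky_l)^2(y_l-\beta_k)^2,\qquad f=\Theta f_0.$$
Then $\Theta$ has degree $6r^2$ and $\Theta(\xi^*)>0$. Define $V$ by
$$S_{ij}(X)=\lambda(\Theta\widehat S_{ij}),\qquad X(g,h)=\lambda(\Theta\widehat g\,\widehat h),\qquad \lambda\bigl(\Theta G(y_r)^2\bigr)=0,\tag{10}$$
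for $0\le i,j\le r$ and all pairs $g,h$ from the list of test polynomials. Every argument of $\lambda$ in (10) is a polynomial over $\mathbb F$ of degree at most $d$. The polynomial $f$ is a real combination of them, so $f\in\mathcal P_d$. Item 1 holds by construction.

If $(X,\lambda)\in V$ and $X\succeq0$, then (9) and (10) give
$$\lambda(f)=\mu\sum_{i<2r}X(u_i,u_i)-\mathcal E(X)\le-\tfrac12\mathcal E(X)\le0.$$
This is item 2.

If also $\lambda=\tau\lambda^*$, then $\lambda(f)=0$, so $\mathcal E(X)=0$. Thus every multiple of $\chi$ of degree less than $N$ lies in $\ker X$, as it does in $\ker xx^T$. By (10), the forms $X$ and $\tau xx^T$ agree on polynomials of degree less than $r$. Division by $\chi$ shows that they agree everywhere. ∎

### 3.3 The small blocks

Next we force $\lambda$ to be a multiple of $\lambda^*$, using $2\times2$ versions of the localizing matrices of [5]. A tuple $\sigma=(\sigma_1,\dots,\sigma_s)$ of linear forms in $\xi$ will always be extended periodically to $\sigma_1,\dots,\sigma_m$.

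**Proposition 7.** *Let $f\in\mathcal P_d$ have a nondegenerate zero at $\xi^*$. There is a nonempty open set $U$ of tuples $\sigma$ with the following property. For each rational $\sigma\in U$, there are $\gamma_1,\dots,\gamma_m\in\mathcal P_{d-2}$, with rational coefficients and positive at $\xi^*$, such that the conditions*
$$\lambda(f)\le0,\qquad B_\nu(\lambda):=\begin{pmatrix}\lambda(\gamma_\nu)&\lambda(\gamma_\nu\sigma_\nu)\\ \lambda(\gamma_\nu\sigma_\nu)&\lambda(\gamma_\nu\sigma_\nu^2)\end{pmatrix}\succeq0\quad(1\le\nu\le m)$$
*force $\lambda\in\mathcal P_d^*$ to be a nonnegative multiple of evaluation at $\xi^*$.*

*Proof.* Let $U$ consist of the tuples for which $\sigma_1^2,\dots,\sigma_s^2$ is a basis of the quadratic forms in which the Hessian form of $f$ at $\xi^*$ has positive coordinates. This set is open. To see that it is nonempty, note that the forms $\xi_i^2$ and $(\xi_i+\xi_j)^2$, $i<j$, are a basis with positive definite sum. A linear change of variables takes this sum to the Hessian form.

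Fix a rational $\sigma\in U$ and put $\ell_\nu=\sigma_\nu-\sigma_\nu(\xi^*)$. Taylor expansion gives
$$f=\sum_{i=1}^sf_i\ell_i^2,\qquad f_i\in\mathcal P_{d-2},\quad f_i(\xi^*)>0.$$
For each $i$, choose a basis of $\mathcal P_{d-2}$ consisting of rational polynomials that are positive at $\xi^*$, in which $f_i$ has positive coordinates. To obtain one, take a simplex of full dimension in the hyperplane $\{g: g(\xi^*)=f_i(\xi^*)\}$ with barycenter $f_i$, and perturb its vertices to rational polynomials. List this basis as $\gamma_i,\gamma_{i+s},\gamma_{i+2s},\dots$. Then $f$ is a combination of all the $\gamma_\nu\ell_\nu^2$ with positive coefficients.

Suppose that $\lambda$ satisfies the conditions, and let $v_\nu=(-\sigma_\nu(\xi^*),1)^T$. The numbers $\lambda(\gamma_\nu\ell_\nu^2)=v_\nu^TB_\nu(\lambda)v_\nu$ are nonnegative. Since $\lambda(f)\le0$, they all vanish. Hence $B_\nu(\lambda)v_\nu=0$, which also gives $\lambda(\gamma_\nu\ell_\nu)=0$.

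So $\lambda$ annihilates $\ell_i\mathcal P_{d-2}$ and $\ell_i^2\mathcal P_{d-2}$ for all $i$. The $\sigma_i$ span the linear forms, because their squares span the quadratic forms. These spaces therefore span the polynomials in $\mathcal P_d$ that vanish at $\xi^*$. Thus $\lambda$ is a multiple of evaluation at $\xi^*$, and $\lambda(\gamma_1)\ge0$ gives the sign. ∎

### 3.4 Linear independence of the entries

From now on we require $\sum_l\kappa_l=1$, so that $x_0=1$. Given $\kappa$ and $\sigma$, define $w\in\mathbb R^{2m+1}$ by
$$w_1=\alpha_4,\qquad w_{2\nu}=\sigma_\nu(\xi^*)\,w_{2\nu-1},\qquad w_{2\nu+1}=x_1w_{2\nu}\qquad(1\le\nu\le m).\tag{11}$$

**Proposition 8.** *There is a nonzero polynomial $\Delta$ on the affine space of pairs $(\kappa,\sigma)$ such that, at every rational pair with $\Delta(\kappa,\sigma)\ne0$, the numbers*
$$x_ix_j\quad(0\le i\le j<N),\qquad x_jw_k\quad(2\le j<N,\ 1\le k\le2m+1)\tag{12}$$
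*are linearly independent over $\mathbb F$.*

*Proof.* The numbers (12) are polynomials in $(\kappa,\sigma)$ with coefficients in $\mathbb F(\alpha_0)$. Expanding the coefficients in an $\mathbb F$-basis of this field gives a matrix of polynomials over $\mathbb F$, with one column for each number. At a rational pair, independence means that this matrix has full column rank. It suffices to find one rational pair at which the numbers are independent, and to take for $\Delta$ a maximal minor that is nonzero there. This pair need not satisfy the hypotheses of Propositions 6 and 7.

Choose $\kappa_0=\kappa_2=1/2$, all other $\kappa_l=0$, and $\sigma_i=y_4$ for all $i$. Then
$$x_j=\tfrac12(\alpha_0^j+\alpha_2^j),\qquad w_{2\nu}=x_1^{\nu-1}\alpha_4^{\nu+1},\qquad w_{2\nu+1}=x_1^{\nu}\alpha_4^{\nu+1}.$$
The monomials $\alpha_0^i\alpha_2^j\alpha_4^k$ with $i,j<q^2$ and $k<q$ are the values at $\alpha_0$ of integer polynomials of distinct degrees $i+jq^2+kq^4<q^5$. By Proposition 5, they are independent over $\mathbb F$. By (5), only such monomials occur in (12). We may therefore treat $\alpha_0,\alpha_2,\alpha_4$ as indeterminates.

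Among the products $x_ix_j$, the monomial $\alpha_0^i\alpha_2^j$ with $1\le i\le j$ occurs only in $x_ix_j$. The remaining products $x_0x_j=x_j$ have distinct degrees. So the products $x_ix_j$ with $i\le j$ are independent.

Now sort (12) by degree in $\alpha_4$. Degree zero consists of the products just considered. Degree one consists of the independent elements $\alpha_4x_j$. For $1\le\nu\le m$, degree $\nu+1$ consists of the common factor $x_1^{\nu-1}\alpha_4^{\nu+1}$ times the products $x_0x_j$ and $x_1x_j$ with $j\ge2$. These are independent as well. ∎

### 3.5 The main result

**Theorem 9.** *Let $\mathbb F$ be a subfield of $\mathbb R$ that is not real closed. There is a constant $C=C(\mathbb F)$ such that, for every $n\ge2$, some weakly infeasible $\mathbb F$-space $\mathcal A\subseteq\mathbb S_n$ has the following properties:*

1. *The codimension of $\mathcal A$ is at most $C$.*
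2. *Every $\mathbb F$-space properly contained in $\mathcal A$ is strongly infeasible.*
3. *$\mathcal A$ contains a weakly infeasible real line.*

*In particular, $n(n+1)/2-C\le\delta_{\mathbb F}(n)<n(n+1)/2$.*

*Proof.* Finitely many values of $n$ can be handled by the line $\left(\begin{smallmatrix}t&1\\1&0\end{smallmatrix}\right)\oplus0$, after enlarging $C$. So assume (5).

Choose a rational $\kappa$, with nonzero entries summing to one, such that $\Delta(\kappa,\cdot)$ is not identically zero. Proposition 6 gives $V$, $\Theta$ and $f$. Then choose a rational $\sigma$ in the open set of Proposition 7 with $\Delta(\kappa,\sigma)\ne0$. With the resulting blocks $B_\nu$, put
$$Z(\lambda)=B_1(\lambda)\oplus\dots\oplus B_m(\lambda)\oplus\bigl(\lambda(\Theta)\bigr)\in\mathbb S_{2m+1}.$$

The block $B_\nu(\lambda^*)$ is positive semidefinite, with range spanned by $(1,\sigma_\nu(\xi^*))^T$, and $\lambda^*(\Theta)=1$. By (11), $w$ lies in the range of $Z(\lambda^*)$. Fix a rational $\epsilon>0$ with $\epsilon^2ww^T\preceq\frac12Z(\lambda^*)$. Then
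$$a:=\begin{pmatrix}xx^T&\epsilon xw^T\\ \epsilon wx^T&Z(\lambda^*)\end{pmatrix}\succeq\begin{pmatrix}0&0\\0&\frac12Z(\lambda^*)\end{pmatrix}.\tag{13}$$

Let $L$ be the set of matrices
$$\begin{pmatrix}X&W\\W^T&Z(\lambda)\end{pmatrix}$$
satisfying
$$(X,\lambda)\in V,\qquad W_{0,1}=\epsilon\lambda(\Theta y_4),\qquad W_{0,2\nu+1}=W_{1,2\nu}\quad(1\le\nu\le m).\tag{14}$$
Here the rows of $W$ are numbered $0,\dots,N-1$, and the columns of $W$ and $Z$ are numbered $1,\dots,2m+1$. The set $L$ is the image of a linear $\mathbb F$-space under a linear map defined over $\mathbb F$, so it is an $\mathbb F$-space. It contains $a$.

Let $c$ have ones in positions $(2,2m+1)$ and $(2m+1,2)$ of the lower right block, and zeros elsewhere. By (13), each $v\in\ker a$ has last coordinate zero, so $v^Tcv=0$. We check the other two hypotheses of Proposition 1 together.

Suppose that $A\in K_n\cap(L+\eta c)$, where $\eta\in\{0,1\}$, and let $X,W,\lambda$ describe $A-\eta c$. The matrices $X$ and $B_\nu(\lambda)$ are principal submatrices of $A$, so they are positive semidefinite. Item 2 of Proposition 6 and Proposition 7 give $\lambda=\tau\lambda^*$ with $\tau\ge0$. Item 3 of Proposition 6 then gives $X=\tau xx^T$.

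A kernel vector of a principal submatrix of $A$, extended by zeros, lies in $\ker A$. Applied to $B_\nu(\lambda)$, this shows that, among the last $2m+1$ columns of $A$,
$$\text{column }2\nu=\sigma_\nu(\xi^*)\cdot\text{column }(2\nu-1).\tag{15}$$
For $\nu=1$, the last row of (15) reads $\eta=0$. Hence $L+c$ is infeasible.

The columns of $W$ lie in the range of $X$, so $W=x\tilde w^T$ for some vector $\tilde w$. Since $x_0=1$, (14) and (15) give
$$\tilde w_1=\tau\epsilon\alpha_4,\qquad \tilde w_{2\nu}=\sigma_\nu(\xi^*)\tilde w_{2\nu-1},\qquad \tilde w_{2\nu+1}=x_1\tilde w_{2\nu}.$$
Thus $\tilde w=\tau\epsilon w$ and $A=\tau a$. This proves that $K_n\cap L=\mathbb R_+a$.

By Proposition 1, $\mathcal A=H_{\mathbb F}(a)+c$ is a weakly infeasible $\mathbb F$-space satisfying items 2 and 3. Up to the rational factor $\epsilon$, the independent numbers (12) are all the entries of $a$ on or above the diagonal, except those in the lower right block and in two rows of the upper right block. By (1),
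$$\operatorname{codim}\mathcal A\le\binom{2m+2}2+2(2m+1)=(2m+1)(m+3).$$
This bound depends only on $\mathbb F$. ∎

**Remark.** The constant cannot be made independent of the field. Fix $n$. By semialgebraic choice, the matrices $c',a_1,\dots,a_{n-1}$ of [7] can be selected as semialgebraic functions of the data, defined over $\mathbb Q$. Their entries then have degree at most some $D_n$ over the field generated by the data. Let $\mathbb F$ be the field of numbers reachable from $\mathbb Q$ by towers of real extensions, each of degree at most $D_n$. Then $\delta_{\mathbb F}(n)\le n-1$. Yet $\mathbb F$ is not real closed, since it omits $2^{1/p}$ for every prime $p>D_n$.

## 4. Certificates of infeasibility

Liu and Pataki [6, Theorem 5] showed that if a system $\langle A_i,Y\rangle=b_i$ has no solution in $K_n$, then at most $n$ real linear combinations of its equations already have no solution in $K_n$. Theorem 9 shows how many combinations may be needed over a subfield.

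**Corollary 10.** *Let $\mathbb F\subset\mathbb R$ not be real closed, and let $C$ be as in Theorem 9. For every $n\ge2$, there is a system of more than $n(n+1)/2-C$ independent linear equations over $\mathbb F$, with no solution in $K_n$, such that:*

1. *Any smaller number of $\mathbb F$-linear combinations of the equations have a common solution in $K_n$.*
2. *Two suitable real linear combinations have no common solution in $K_n$.*

*Proof.* For a nonempty affine space $\mathcal A$ not containing $0$, put
$$\mathcal A^\circ=\{Y:\langle X,Y\rangle=-1\text{ for all }X\in\mathcal A\}.$$
This operation is an inclusion-reversing involution on such spaces. It preserves $\mathbb F$-spaces, and $\operatorname{codim}\mathcal A^\circ=\dim\mathcal A+1$. By strong separation, $\mathcal A$ is strongly infeasible if and only if $\mathcal A^\circ$ meets $K_n$ [7, Proposition 1].

Take $\mathcal A$ from Theorem 9, and choose independent equations over $\mathbb F$ for $\mathcal A^\circ$. There are more than $n(n+1)/2-C$ of them, and they have no solution in $K_n$.

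A smaller number of $\mathbb F$-linear combinations define an $\mathbb F$-space $\mathcal B\supsetneq\mathcal A^\circ$. If $0\in\mathcal B$, then $\mathcal B$ meets $K_n$. Otherwise $\mathcal B^\circ$ is an $\mathbb F$-space properly contained in $\mathcal A$. It is strongly infeasible, so again $\mathcal B$ meets $K_n$. This proves item 1.

For item 2, let $\mathbb Ra+c\subseteq\mathcal A$ be a weakly infeasible line. The equations $\langle a,Y\rangle=0$ and $\langle c,Y\rangle=-1$ hold on $\mathcal A^\circ$. They define $(\mathbb Ra+c)^\circ$, which does not meet $K_n$. ∎

## 5. Conclusion

The bound of $n-1$ directions holds in all orders over exactly the real closed subfields of $\mathbb R$. Over every other subfield, the worst case is within an additive constant of $\dim\mathbb S_n$. The same is true of the number of combined equations needed to retain infeasibility. These results concern subspaces and subsystems, and they do not rule out short rational certificates of other kinds.

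We have not determined the best constant. For $\mathbb Q$, it would be interesting to know how few equations suffice in Theorem 9 when $n$ is large.
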